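\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Path-Length Proof for\\ Event-triggered Control From Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main results of De Persis,
Postoyan and Tesi on event-triggered state feedback for unknown
continuous-time linear systems with bounded disturbances. The hypotheses
are theirs: off-line data of full row rank, a known quadratic bound on the
off-line disturbance, and a gain and a threshold that satisfy their
data-based inequalities. The conclusions and the inter-event constants are
also unchanged. The mixed triggering rule gives practical exponential
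input-to-state stability and a minimum inter-event time that depends on the
disturbance bound but not on the initial state. The time-regularized rule
gives exponential input-to-state stability. The main step is to bound the
speed of the state in terms of the length of its own path since the last
event. For the mixed rule, the inter-event bound then follows from the
triangle inequality, without the usual Riccati comparison argument.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} event-triggered control, the sensors send a new
measurement when the last one has become too inaccurate. The analysis of
such a loop has two parts: the loop must be stable, and the transmissions
must stay apart in time. Tabuada \cite{Tabuada} established both for a
threshold proportional to the norm of the state. Disturbances can destroy
the second property, and it is restored by adding a constant to the
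threshold \cite{BH} or by imposing a waiting time \cite{DoS}.

De Persis, Postoyan and Tesi \cite{DPT} showed that both remedies can be
designed for an unknown linear plant from one batch of noisy data. Their
main results are \cite[Theorem~4]{DPT}, on the mixed (relative plus
absolute) threshold, and \cite[Theorem~5]{DPT}, on time-regularization. The
inter-event bound in the first theorem is obtained as in \cite{Tabuada,BH}.
One differentiates the quotient of the sampling error by the threshold,
derives a Riccati inequality, invokes the comparison principle and solves
the comparison equation. Input-to-state stability (ISS) is obtained from two
linear matrix inequalities (LMIs), through Schur complements and a matrix
inequality of Petersen type \cite{Petersen}. The second theorem relies in
addition on a variant of \cite[Lemma~1]{DoS}. These techniques remain in use:
see \cite[Theorem~1]{Chen} for the quotient argument and
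\cite[Appendix~A]{Xu} for the matrix manipulations.

We reprove both theorems under the same hypotheses and with the same
inter-event constants. The main idea is as follows. Let $\ell$ be the length
of the path that the state travels between two consecutive events. Any point
cuts this path in two. The first piece bounds the sampling error at that
point, and the second bounds the distance to the final state. The final
state is itself bounded by a multiple of $\ell$, because an event occurs
there. Hence the speed never exceeds $C\ell$, for an explicit constant $C$,
and a path of length $\ell$ cannot be covered at that speed in less time than
$1/C$. This is exactly the bound of \cite[Theorem~4]{DPT}. The same
observation yields the waiting time of \cite[Theorem~5]{DPT}. For stability,
we evaluate each LMI at one vector and treat the part of the error that
exceeds the relative threshold as a disturbance. One Lyapunov estimate then
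serves both theorems.

Bounding an inter-event time by a distance divided by a speed is an old idea;
see, e.g., \cite{LiuJiang}. Direct estimates of the increment of the state
appear in \cite{DoS} and, recently, in \cite[Theorem~1.6]{Baloul}, with
constants different from that of \cite[Theorem~4]{DPT}. What we believe to be
new is the use of path length together with the \emph{final} state of the
interval, which recovers this constant without loss
(Remark~\ref{rem:end}). The remaining ingredients are standard. The data
representation comes from \cite{Formulas,DPT}, the Lyapunov function is that
of \cite{DPT}, and evaluating an LMI at a vector is the easy direction of the
$S$-procedure \cite{Boyd}. No cited result is used in the proofs.

Section~\ref{sec:frame} fixes the setting, and Section~\ref{sec:main} proves
the two theorems. Section~\ref{sec:ext} records two by-products, and
Section~\ref{sec:conc} concludes. Results of \cite{DPT} are numbered as in
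its arXiv version of August 2022.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for
the induced matrix norm, and $(x,y)$ for stacked column vectors. The symbols
$\succ,\succeq,\prec,\preceq$ compare symmetric matrices, and $\star$ denotes
a block determined by symmetry. To \emph{evaluate} $N\preceq0$ at $v$ is to
write $v^\top Nv\le0$. For a signal $d$, we let
$\|d\|_{[0,t]}:=\sup_{0\le s\le t}|d(s)|$ and
$\|d\|_\infty:=\sup_{s\ge0}|d(s)|$.

\section{Framework}\label{sec:frame}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+d,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $A,B$ unknown, $d$ measurable and $\delta:=\|d\|_\infty<\infty$. The
state is transmitted at times $0=t_0<t_1<\cdots$, and $u=Kx(t_k)$ on
$[t_k,t_{k+1})$. On that interval the sampling error is $e(t):=x(t_k)-x(t)$.
With $F:=A+BK$ and $H:=BK$, the closed loop is
\begin{equation}\label{eq:loop}
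\dot x=Fx+He+d\quad\text{almost everywhere.}
\end{equation}

Solutions are built one interval at a time. Holding the input from $t_k$ on
determines a unique locally absolutely continuous $x$ on $[t_k,\infty)$. The
triggering rule, applied to this continuation, returns $t_{k+1}$, with
$\inf\emptyset=\infty$. When we work on a single interval, $e(t_{k+1})$ is
the error before its reset. If the inter-event times have a positive lower
bound, this construction gives a unique solution on $[0,\infty)$.

An off-line experiment provides $T$ samples of $u$, $x$ and $\dot x$, which
form the columns of $U_0$, $X_0$ and $X_1$. The corresponding samples of the
disturbance form an unknown matrix $D_0$. By \eqref{eq:plant},
\begin{equation}\label{eq:data}
X_1-D_0=AX_0+BU_0 .
\end{equation}
The two assumptions on the data are those of \cite{DPT}.

\begin{assumption}\label{ass:rank}
$\left[\begin{smallmatrix}U_0\\X_0\end{smallmatrix}\right]$ has full row
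rank. \hfill$\Box$
\end{assumption}

\begin{assumption}\label{ass:noise}
$D_0D_0^\top\preceq\Delta\Delta^\top$ for a known matrix $\Delta$. That is,
$|D_0^\top p|\le|\Delta^\top p|$ for all $p\in\R^n$. \hfill$\Box$
\end{assumption}

Let $\nu$ be the absolute threshold of the triggering rule. The loop is
\emph{practically exponentially ISS} if there are $c_1\ge1$ and
$c_2,c_3,c_4>0$, independent of $x(0)$, $d$ and $\nu$, such that
\begin{equation}\label{eq:iss}
|x(t)|\le c_1\exp(-c_2t)|x(0)|+c_3\|d\|_{[0,t]}+c_4\nu
\end{equation}
for all $t\ge0$. It is \emph{exponentially ISS} if \eqref{eq:iss} holds
without the last term.

\section{Guarantees from noisy data}\label{sec:main}

Assumptions~\ref{ass:rank} and \ref{ass:noise} are in force throughout this
section.

\subsection{Certifying the feedback controller}

Fix $\Omega\succ0$, and let $\epsilon_1>0$ and $Y\in\R^{T\times n}$ satisfy
$X_0Y\succ0$ and
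\begin{equation}\label{eq:lmi1}
\begin{bmatrix}
X_1Y+(X_1Y)^\top+\Omega+\epsilon_1\Delta\Delta^\top & Y^\top\\
Y & -\epsilon_1I
\end{bmatrix}\prec0 .
\end{equation}
Set $S:=(X_0Y)^{-1}$ and $K:=U_0YS$, and let $\omega_1>0$ be the smallest
eigenvalue of $S\Omega S$. By Assumption~\ref{ass:rank}, the equation
\begin{equation}\label{eq:GLV}
\begin{bmatrix}U_0\\X_0\end{bmatrix}
\begin{bmatrix}G&L&V_0\end{bmatrix}
=\begin{bmatrix}K&K&0\\I&0&I\end{bmatrix}
\end{equation}
has solutions $G,L,V_0\in\R^{T\times n}$, and we fix any of them. One
possible choice of $G$ is $YS$. By \eqref{eq:data},
\begin{equation}\label{eq:rep}
\begin{bmatrix}F&H&A\end{bmatrix}
=(X_1-D_0)\begin{bmatrix}G&L&V_0\end{bmatrix}.
\end{equation}
Since $\|D_0\|\le\|\Delta\|$, it follows that
\begin{equation}\label{eq:norms}
\begin{aligned}
\|F\|&\le c_\Phi:=\|X_1G\|+\|\Delta\|\|G\|,\\
\|H\|&\le c_{\rm e}:=\|X_1L\|+\|\Delta\|\|L\|,\\
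\|A\|&\le c_A:=\|X_1V_0\|+\|\Delta\|\|V_0\|,\\
2\|SH\|&\le\omega_2:=2\|SX_1L\|+2\|S\|\|\Delta\|\|L\|.
\end{aligned}
\end{equation}

Now let $x\in\R^n$, $p:=Sx$ and $w:=D_0^\top p$. Then
$Fx=(X_1-D_0)Yp$, by \eqref{eq:rep} with $G=YS$. Evaluating \eqref{eq:lmi1}
at $(p,-w)$ therefore gives
\[
2p^\top Fx+p^\top\Omega p+\epsilon_1\bigl(|\Delta^\top p|^2-|w|^2\bigr)\le0 .
\]
The last term is nonnegative by Assumption~\ref{ass:noise}, so
\begin{equation}\label{eq:nominal}
2p^\top Fx\le-p^\top\Omega p\le-\omega_1|x|^2 .
\end{equation}
In particular $F\neq0$, and hence $c_\Phi>0$.

We call $\sigma>0$ \emph{admissible} if there is $\gamma>0$ such that, for
all $x,e\in\R^n$,
\begin{equation}\label{eq:cone}
|e|\le\sigma|x|\ \Longrightarrow\ 2x^\top S(Fx+He)\le-2\gamma|x|^2 .
\end{equation}
The following standard estimate does not depend on how the transmission
times are chosen.

\begin{lem}\label{lem:iss}
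Let $\sigma$ be admissible. There are $c_1\ge1$ and $c_2,c_3>0$, depending
only on $S$, $H$ and $\gamma$, with the following property. If a solution to
\eqref{eq:loop} satisfies $|e|\le\sigma|x|+\rho$ on $[0,t]$ for a constant
$\rho\ge0$, then
\[
|x(t)|\le c_1\exp(-c_2t)|x(0)|+c_3\bigl(\|d\|_{[0,t]}+\rho\bigr).
\]
\hfill$\Box$
\end{lem}

\emph{Proof.} At each time in $[0,t]$, split $e$ into parallel vectors
$e'+e''$ with $|e'|\le\sigma|x|$ and $|e''|\le\rho$. Then
$|He''+d|\le\bar d:=(1+\|H\|)(\|d\|_{[0,t]}+\rho)$. Put $V:=x^\top Sx$ and
$c_2:=\gamma/(2\|S\|)$. By \eqref{eq:cone} applied to $(x,e')$, almost
everywhere
\begin{align*}
\dot V&\le-2\gamma|x|^2+2\|S\||x|\bar d\\
&\le-\gamma|x|^2+\|S\|^2\bar d^2/\gamma
\le-2c_2V+\|S\|^2\bar d^2/\gamma .
\end{align*}
Hence $V(t)\le\exp(-2c_2t)V(0)+\|S\|^3\bar d^2/\gamma^2$. Taking square roots
gives the claim with $c_1:=(\|S\|\|S^{-1}\|)^{1/2}$ and
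$c_3:=c_1\|S\|(1+\|H\|)/\gamma$. \hfill$\blacksquare$

\subsection{Certifying a triggering policy}

On the interval that starts at $t_k$, let
\[
\ell(t):=\int_{t_k}^t|\dot x(s)|\,\mathrm ds
\]
be the length of the path travelled since the last event. The next
observation is the key to both theorems.

\begin{lem}\label{lem:path}
If $t_k\le s\le t\le t_{k+1}$ and $t<\infty$, then $|e(s)|\le\ell(s)$ and
\[
|x(s)|+|e(s)|\le|x(t)|+\ell(t).
\]
\hfill$\Box$
\end{lem}

\emph{Proof.} A chord is no longer than its arc. Thus $|e(s)|\le\ell(s)$ and
$|x(s)|\le|x(t)|+\ell(t)-\ell(s)$. Add the two inequalities.
\hfill$\blacksquare$

\subsubsection{The mixed rule}
For $\sigma,\nu>0$, let
\begin{equation}\label{eq:mixed}
t_{k+1}=\inf\{t>t_k:\ |e(t)|=\sigma|x(t)|+\nu\}.
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{DPT}}]\label{thm:mixed}
Assume that:
\begin{enumerate}
\item[(i)] Assumptions~\ref{ass:rank} and \ref{ass:noise} hold;
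\item[(ii)] $\Omega\succ0$, $\epsilon_1>0$ and $Y$ satisfy $X_0Y\succ0$ and
\eqref{eq:lmi1}, and $K=U_0Y(X_0Y)^{-1}$;
\item[(iii)] $\mu,\epsilon_2,\sigma>0$ satisfy
\begin{equation}\label{eq:lmi2}
\begin{bmatrix}
2\sigma^2I-\frac\mu2S\Omega S & \mu SX_1L & \mu S\Delta\\
\star & \epsilon_2L^\top L-I & 0\\
\star & \star & -\epsilon_2I
\end{bmatrix}\preceq0 .
\end{equation}
\end{enumerate}
Then the following hold for \eqref{eq:loop}, \eqref{eq:mixed} and every
$\nu>0$.
\begin{enumerate}
\item[(a)] For every initial state and every $k$,
\[
t_{k+1}-t_k\ge\overline\tau(\sigma):=
\frac1{\overline\alpha}\,\frac{\sigma}{1+\sigma},
\]
where $\overline\alpha:=\max\{c_\Phi,c_{\rm e},\sigma\delta/\nu\}$.
\item[(b)] The loop is practically exponentially ISS. \hfill$\Box$
\end{enumerate}
\end{theorem}

\emph{Proof.} (a) Suppose that $t:=t_{k+1}$ is finite, and put
$r:=\nu/\sigma$. By continuity, the equality in \eqref{eq:mixed} holds at
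$t$, so
\[
0<\sigma(|x(t)|+r)=|e(t)|\le\ell(t).
\]
Combine this with \eqref{eq:loop}, \eqref{eq:norms} and
Lemma~\ref{lem:path}. For almost all $s\in[t_k,t]$,
\begin{align*}
|\dot x(s)|&\le\overline\alpha\,\bigl(|x(s)|+|e(s)|+r\bigr)\\
&\le\overline\alpha\,\bigl(|x(t)|+r+\ell(t)\bigr)
\le\overline\alpha\Bigl(\frac1\sigma+1\Bigr)\ell(t)
=\frac{\ell(t)}{\overline\tau(\sigma)} .
\end{align*}
Integrating over $[t_k,t]$ gives
$\ell(t)\le(t-t_k)\,\ell(t)/\overline\tau(\sigma)$. Divide by $\ell(t)>0$.

(b) Let $x,e\in\R^n$ and $p:=Sx$. Evaluating \eqref{eq:lmi2} at
$(x,e,\mu\Delta^\top p/\epsilon_2)$ gives
\begin{multline*}
2\mu p^\top X_1Le+\epsilon_2|Le|^2+\frac{\mu^2}{\epsilon_2}|\Delta^\top p|^2\\
\le\frac\mu2p^\top\Omega p+|e|^2-2\sigma^2|x|^2 .
\end{multline*}
The two squares on the left sum to at least $2\mu|\Delta^\top p||Le|$, which
is at least $-2\mu p^\top D_0Le$ by Assumption~\ref{ass:noise}. Since
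$H=(X_1-D_0)L$, we obtain
\begin{equation}\label{eq:cross}
2p^\top He\le\tfrac12p^\top\Omega p
\quad\text{whenever }|e|\le\sqrt2\,\sigma|x| .
\end{equation}
Adding \eqref{eq:nominal} shows that $\sigma$ is admissible, with
$\gamma=\omega_1/4$. By (a), solutions exist on $[0,\infty)$. They satisfy
$|e|<\sigma|x|+\nu$ on each $[t_k,t_{k+1})$, since this is true at $t_k$ and
equality first occurs at $t_{k+1}$. Lemma~\ref{lem:iss} with $\rho=\nu$ gives
\eqref{eq:iss}. \hfill$\blacksquare$

\begin{rem}[Why the final state is used]\label{rem:end}
It may seem more natural to compare $x(s)$ with the last sample. No event
occurs while $|e|<\varrho:=\frac{\sigma}{1+\sigma}(|x(t_k)|+r)$, and during
that time the speed is at most $\overline\alpha(|x(t_k)|+r+2\varrho)$. This
gives only $\sigma/(\overline\alpha(1+3\sigma))$, because the initial piece of
the path is counted twice, once in $|x(s)|$ and once in $|e(s)|$.
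Lemma~\ref{lem:path} counts each piece once. The next example shows that the
resulting constant cannot be improved in general. \hfill$\Box$
\end{rem}

\begin{example}
Take the integrator $A=0$, $B=1$, with $U_0=X_1=[1\ \ 0]$, $X_0=[0\ \ 1]$ and
$\Delta=0$. The hypotheses of Theorem~\ref{thm:mixed} hold with $Y=(-1,1)$,
$\Omega=1$, $\epsilon_1=3$, $\mu=1/8$, $\epsilon_2=1/2$ and any
$\sigma\in(0,1/8]$. Here $K=-1$ and $c_\Phi=c_{\rm e}=1$. On-line, let
$d\equiv-r$, so that $\overline\alpha=1$, and let $x(0)\ge\nu$. Up to the
first event we have $x(t)\ge0$, $|e(t)|=t(x(0)+r)$ and
$x(t)+r=(1-t)(x(0)+r)$. Hence $t_1=\sigma/(1+\sigma)=\overline\tau(\sigma)$.
\hfill$\Box$
\end{example}

\subsubsection{The time-regularized rule}
Put $c:=\max\{c_\Phi,1\}$ and
\[
\tau_d(\sigma):=\frac1{c_A}
\log\Bigl(1+\frac{\sigma}{1+\sigma}\,\frac{c_A}{c}\Bigr),
\]
read as its limit $\sigma/(c(1+\sigma))$ if $c_A=0$. The rule is
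\begin{equation}\label{eq:timereg}
t_{k+1}=\inf\{t\ge t_k+\tau_d(\sigma):\ |e(t)|\ge\sigma|x(t)|\}.
\end{equation}
Its inter-event times are at least $\tau_d(\sigma)>0$, so its solutions exist
on $[0,\infty)$.

\begin{theorem}[{\cite[Theorem~5]{DPT}}]\label{thm:timereg}
Assume (i) and (ii) of Theorem~\ref{thm:mixed}, and let $\sigma>0$ satisfy
$\sigma\omega_2<\omega_1$. Then \eqref{eq:loop}, \eqref{eq:timereg} is
exponentially ISS. \hfill$\Box$
\end{theorem}

\emph{Proof.} By \eqref{eq:nominal} and \eqref{eq:norms}, $\sigma$ is
admissible with $\gamma=(\omega_1-\sigma\omega_2)/2$. We claim that, for all
$t\ge0$,
\begin{equation}\label{eq:claim}
|e(t)|\le\sigma\bigl(|x(t)|+\|d\|_{[0,t]}\bigr).
\end{equation}
The theorem then follows from Lemma~\ref{lem:iss} with
$\rho=\sigma\|d\|_{[0,t]}$.

If $t_k+\tau_d(\sigma)<t<t_{k+1}$, the rule itself enforces \eqref{eq:claim}.
So let $t_k\le t\le t_k+\tau_d(\sigma)$, and put $r:=\|d\|_{[0,t]}$ and
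$R:=|x(t)|+r+\ell(t)$. Since $\|H\|=\|F-A\|\le c+c_A$, Lemma~\ref{lem:path}
gives, for almost all $s\in[t_k,t]$,
\[
\dot\ell(s)\le c\bigl(|x(s)|+|e(s)|+r\bigr)+c_A|e(s)|\le cR+c_A\ell(s).
\]
Multiply by $\exp(-c_As)$ and integrate, using $\ell(t_k)=0$:
\[
\ell(t)\le cR\int_0^{\tau_d(\sigma)}\exp(c_As)\,\mathrm ds
=\frac{\sigma}{1+\sigma}R .
\]
This rearranges to $\ell(t)\le\sigma(|x(t)|+r)$, and $|e(t)|\le\ell(t)$ gives
\eqref{eq:claim}. \hfill$\blacksquare$

\section{Extension to other thresholds}\label{sec:ext}

The proofs of Theorems~\ref{thm:mixed} and \ref{thm:timereg} are complete.
We add two short consequences of the method.

\subsection{Larger relative thresholds}

\begin{proposition}
Assume (i)--(iii) of Theorem~\ref{thm:mixed}. Then the conclusions of both
theorems hold with $\sigma$ replaced by any $\sigma'\in(0,2\sqrt2\,\sigma)$,
in the triggering rules and in the constants. \hfill$\Box$
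\end{proposition}

\emph{Proof.} The proofs use the hypotheses on $\sigma$ only to show that it
is admissible. Let $\lambda:=\sigma'/(\sqrt2\,\sigma)<2$ and
$|e|\le\sigma'|x|$. Applying \eqref{eq:cross} to $e/\lambda$ gives
$2p^\top He\le\frac\lambda2p^\top\Omega p$. By \eqref{eq:nominal}, $\sigma'$
is admissible with $\gamma=(2-\lambda)\omega_1/4$. \hfill$\blacksquare$

\subsection{A purely relative threshold without noise}

\begin{proposition}[{\cite[Theorem~2]{DPT}}]
Let $d\equiv0$ and $D_0=0$, and let Assumption~\ref{ass:rank} hold. Let
$X_0Y\succ0$, define $S,K,G,L$ as in Section~\ref{sec:main}, and let
$\mu,\sigma>0$ satisfy
\begin{equation}\label{eq:lmi3}
\begin{bmatrix}
\mu\bigl(SX_1G+(SX_1G)^\top\bigr)+\sigma^2I & \mu SX_1L\\
\star & -I
\end{bmatrix}\prec0 .
\end{equation}
Use \eqref{eq:mixed} with $\nu=0$, and set $t_{k+1}=\infty$ if $x(t_k)=0$.
Then the origin is globally exponentially stable, and
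$t_{k+1}-t_k\ge\sigma/(\alpha(1+\sigma))$ with
$\alpha:=\max\{\|X_1G\|,\|X_1L\|\}$. If $x(0)\ne0$, there are infinitely many
events. \hfill$\Box$
\end{proposition}

\emph{Proof.} The case $x(0)=0$ is trivial. If $x(t_k)\ne0$, then
$|e|\le\sigma|x|$ up to the next event, so on that interval
\begin{equation}\label{eq:lower}
(1+\sigma)|x(t)|\ge|x(t_k)|>0 .
\end{equation}
Thus the state is nonzero at every event, and the proof of
Theorem~\ref{thm:mixed}(a) applies with $r=0$ and $\alpha$ in place of
$\overline\alpha$. Since $F=X_1G$ and $H=X_1L$, evaluating the strict
inequality \eqref{eq:lmi3} at $(x,e)$ gives
\[
2\mu x^\top S(Fx+He)\le|e|^2-\sigma^2|x|^2-\varepsilon|x|^2
\]
for some $\varepsilon>0$ independent of $(x,e)$. So $\sigma$ is admissible.
The proof of Lemma~\ref{lem:iss} uses only this fact and $S\succ0$, and with
$\rho=0$ it gives exponential stability. Finally $x(t)\to0$, so by
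\eqref{eq:lower} no inter-event interval is infinite. \hfill$\blacksquare$

\section{Concluding remarks}\label{sec:conc}

The main theorems of \cite{DPT} follow from one triangle inequality along the
path of the state, one evaluation of each LMI, and one Lyapunov estimate. The
proof of the inter-event bound for the mixed rule uses the dynamics only
through $|\dot x|\le\overline\alpha(|x|+|e|+\nu/\sigma)$, so it applies
unchanged to nonlinear loops that obey this inequality. We have not revisited
the quadratic, dynamic and Lyapunov-threshold rules of
\cite[Section~V]{DPT}.

\end{document}
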